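# A short proof for the inverse maximum perfect matching problem under the bottleneck-type Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tayyebi showed that the inverse maximum perfect matching problem under the weighted bottleneck-type Hamming distance, with finite bounds on the modifications, can be solved in $O(n^3\log n)$ time on a simple network with $n$ nodes. We give a shorter proof. A change of signs turns the problem into a covering problem, after which one observation justifies the binary search. The only result quoted in this proof is the $O(n^3)$ algorithm for the ordinary matching problem, which the original proof also uses. A separate argument gives an $O(mn+n^2\log n)$ bound when the network is bipartite.

**Keywords:** Inverse problem, Hamming distance, perfect matching, covering constraints

**AMS Subject classification:** 05C70, 05C85

## 1. Introduction

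Let $G(V,A,\mathbf c)$ be a simple undirected network with $n$ nodes, $m$ arcs and real profits $c_e$, $e\in A$. A perfect matching is a set of arcs that meets every node exactly once. For a vector $\mathbf y$ and a set $B\subseteq A$, write $\mathbf y(B)=\sum_{e\in B}y_e$. A perfect matching $M$ is maximum if $\mathbf c(M)\ge \mathbf c(N)$ for every perfect matching $N$.

In the inverse problem, a perfect matching $M$ is prescribed, and the profits are to be changed so that it becomes maximum. Each arc has a penalty $w_e\ge0$ and real bounds $l_e\le u_e$ on its change. The weighted bottleneck-type Hamming distance is the largest penalty of a changed arc, so the problem is

$$
\begin{aligned}
&\min\ \max\{w_e:\hat c_e\ne c_e\},\\
&M\text{ is a maximum perfect matching of }G(V,A,\hat{\mathbf c}),\\
&l_e\le \hat c_e-c_e\le u_e\qquad \forall e\in A,
\end{aligned}\tag{1}
$$

where $\max\emptyset=0$. The bounds may have either sign, and a permitted decrease is expressed by a negative $l_e$. Running times count arithmetic operations and comparisons.

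Duin and Volgenant [3] gave general algorithms for inverse problems under this distance and applied binary search to several of them. Liu and Yao [9] solved (1) in $O(mn^3)$ time. Tayyebi [12] obtained $O(n^3\log n)$. His proof passes through the alternating cycle criterion for optimality, a theorem on extreme profit vectors, and two corollaries on feasibility and optimality. Bérczi, Mendoza-Cadena and Varga [2] treated arbitrary set families and also allowed infinite bounds. They compare solutions directly, without alternating cycles. Their argument has three lemmas, on the form of an optimal solution, monotonicity and feasibility, followed by the analysis of a scan that solves $O(m)$ instances of the underlying problem.

The purpose of this note is to shorten the proof of Tayyebi's bound. We rewrite (1) so that raising a variable to its upper bound can never violate a constraint. This gives a single equivalence, which replaces all the intermediate results just listed.

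The simplification lies in the proof, and the algorithmic ideas are known. The extreme vectors and the binary search are those of [3, 12], and the direct comparison of solutions appears in [2]. Treating elements inside and outside the prescribed solution with opposite signs is customary in inverse optimization [1], and threshold methods for bottleneck problems are classical [5]. Our account of [3] relies on its abstract and on [12], so the comparison of proofs is with [2] and [12].

Section 2 contains the whole proof. Section 3 adds a faster algorithm for bipartite networks, and Section 4 concludes.

## 2. Inverse perfect matching problem

Substitute $\hat c_e=c_e+x_e$ for $e\in M$ and $\hat c_e=c_e-x_e$ for $e\notin M$. The bounds become $a_e\le x_e\le b_e$, where $[a_e,b_e]$ is $[l_e,u_e]$ on $M$ and $[-u_e,-l_e]$ elsewhere. For every perfect matching $N$, the arcs of $M\cap N$ cancel, and

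$$\hat{\mathbf c}(M)-\hat{\mathbf c}(N)=\mathbf c(M)-\mathbf c(N)+\mathbf x(M\triangle N),$$

where $\triangle$ denotes symmetric difference. Hence (1) is the covering problem

$$
\begin{aligned}
&\min\ \max\{w_e:x_e\ne0\},\\
&\mathbf x(M\triangle N)\ge \mathbf c(N)-\mathbf c(M)\quad\text{for every perfect matching }N,\\
&\mathbf a\le\mathbf x\le\mathbf b.
\end{aligned}\tag{2}
$$

Let $t_1\le\dots\le t_m$ be the sorted penalties, and put $t_{-1}=-1$, $t_0=0$ and $t_{m+1}=\infty$. The optimal value $z$, taken to be $\infty$ for an infeasible problem, is one of $t_0,\dots,t_{m+1}$. For $0\le k\le m$, define

$$x^k_e=\begin{cases}b_e& w_e\le t_k,\\ 0& w_e>t_k,\end{cases}$$

and let $\mathbf c^k$ be the corresponding profit vector.

**Lemma 1.** *For $0\le k\le m$, the vector $\mathbf x^k$ is feasible for (2) if and only if $z\le t_k$.*

*Proof.* The objective value of $\mathbf x^k$ is at most $t_k$, which gives one direction. Conversely, a feasible $\mathbf x$ of value at most $t_k$ vanishes wherever $w_e>t_k$. Raising its other coordinates to their upper bounds violates no constraint of (2) and produces $\mathbf x^k$. □

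---

**Algorithm 1** for problem (1)

**Input:** $G(V,A,\mathbf c)$, $M$, $\mathbf w$, $\mathbf l$, $\mathbf u$.
**Output:** An optimal profit vector, or a report of infeasibility.

1. Sort the penalties. Set $p=-1$ and $q=m+1$.
2. While $q-p>1$, let $k=\lfloor (p+q)/2\rfloor$, and set $q=k$ if $\mathbf x^k$ is feasible and $p=k$ otherwise.
3. If $q=m+1$, report infeasibility. Otherwise return $\mathbf c^q$.

---

The inequalities $t_p<z\le t_q$ hold at the start, and Lemma 1 shows that each iteration preserves them. At the end $q=p+1$, so $z=t_q$. If $q=m+1$, the problem is therefore infeasible. Otherwise $\mathbf x^q$ is feasible with value at most $z$, and so it is optimal.

To test $\mathbf x^k$, check its bounds and compare $\mathbf c^k(M)$ with the profit of a maximum perfect matching for $\mathbf c^k$. Such a matching can be found in $O(n^3)$ time for arbitrary real profits, by Edmonds' algorithm [4] in Lawler's implementation [8]. There are at most $\lceil\log_2(m+2)\rceil=O(\log n)$ tests, and sorting takes $O(n^2\log n)$ time. This proves the main theorem.

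**Theorem 1.** *Algorithm 1 finds an optimal solution of (1), or correctly reports infeasibility, in $O(n^3\log n)$ time.*

**Remark 1.** Theorem 1 is Theorem 2 of [12] with the index update replaced by ordinary bisection. Some such replacement is necessary. The search printed in [12] starts at $k=m$ and moves by $\lfloor m/2\rfloor,\lfloor m/4\rfloor,\dots$. These steps sum to less than $m$, so $k=0$ is never tested. On a 4-cycle with zero profits, unit penalties and changes allowed in $[-1,1]$, it returns the value $1$, although the optimum is $0$.

**Remark 2.** The matching algorithm is used only to decide whether $M$ is maximum for fixed profits. Every method for (1) must be able to decide this, because it is the feasibility question when $\mathbf l=\mathbf u=\mathbf 0$.

## 3. Inverse assignment problem

Now let $G$ be bipartite, with sides $V_1$ and $V_2$. After costs are negated to give profits, this case is the inverse assignment problem. Here successive tests can share their work.

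Let $h\ge0$ be the least index such that $t_h\ge w_e$ for all arcs with $0\notin[a_e,b_e]$. For $k<h$, the vector $\mathbf x^k$ violates a bound. For $h\le k\le m$, it satisfies the bounds and is nondecreasing in $k$, since $a_e\le 0\le b_e$ whenever $w_e>t_h$.

Form a directed network $D$ as follows. Direct each $e\in M$ from $V_2$ to $V_1$ with length $\lambda^k_e=c_e+x^k_e$. Direct each $e\notin M$ from $V_1$ to $V_2$ with length $\lambda^k_e=-c_e+x^k_e$. For a directed cycle $C$, the set $M\triangle C$ is a perfect matching. For a perfect matching $N$, the set $M\triangle N$ is a disjoint union of directed cycles of total length $\mathbf c^k(M)-\mathbf c^k(N)$. Thus, for $k\ge h$, the vector $\mathbf x^k$ is feasible exactly when $D$ has no negative cycle under $\lambda^k$. We call such an index *feasible*.

The next lemma updates node potentials by Dijkstra's algorithm, a standard device for incremental systems of difference constraints [10]. The useful point is that the potentials remain valid when $k$ increases. We use the fact that single-source distances for nonnegative lengths can be computed in $O(m+n\log n)$ time [6].

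**Lemma 2.** *Let $G$ be bipartite. Given an increasing list of $r$ indices from $\{h,\dots,m\}$, one can find its first feasible index, or decide that it has none, in $O((n+r)(m+n\log n))$ time.*

*Proof.* Maintain a current index $k$, a set $S\subseteq V$ and potentials $\pi_i$, $i\in S$, such that

$$\rho_{ij}:=\lambda^k_{ij}+\pi_i-\pi_j\ge0\quad\text{for all arcs }(i,j)\text{ of }D\text{ inside }S. \tag{3}$$

Start with the first index and $S=\emptyset$. If $S=V$, summing (3) around any directed cycle shows that $k$ is feasible, and we stop.

Otherwise choose $v\notin S$, and take $\pi_v$ large enough that $\rho_{vj}\ge0$ on all arcs from $v$ to $S$. Using these arcs and those inside $S$, compute the $\rho$-distances $d_i\in[0,\infty]$ from $v$. There are two cases.

*Some arc $(i,v)$ with $i\in S$ has $d_i+\rho_{iv}<0$.* This arc closes a negative cycle, so $k$ is infeasible. Move to the next index, or stop if none remains. Keep $S$ and its potentials. No length decreases, so (3) still holds.

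*There is no such arc.* Choose $K\ge0$ with $K\ge-\rho_{iv}$ for all arcs from $S$ to $v$. Add $v$ to $S$, and add $\delta_i=\min(d_i,K)$ to each $\pi_i$. The new reduced length of $(i,j)$ is $\rho_{ij}+\delta_i-\delta_j$. For $j\ne v$, it is nonnegative because $d_j\le d_i+\rho_{ij}$ and $\rho_{ij}\ge0$. For $j=v$, it is nonnegative because $\delta_v=0$ and both $d_i$ and $K$ are at least $-\rho_{iv}$. So (3) holds again.

Each step costs $O(m+n\log n)$ and either discards an infeasible index or enlarges $S$. There are at most $n+r$ steps. □

We apply the lemma twice, in the manner of jump search [11].

---

**Algorithm 2** for problem (1) on a bipartite network

1. Sort the penalties and compute $h$.
2. Apply Lemma 2 to the list of the indices $h,h+n,h+2n,\dots$ that are smaller than $m$, followed by $m$. If none is feasible, report infeasibility and stop. Otherwise let $q$ be the first feasible one.
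3. Apply Lemma 2 to all indices from $\max(h,q-n+1)$ to $q$. Return $\mathbf c^k$ for the first feasible $k$.

---

By Lemma 1, the feasible indices form a final segment of $\{h,\dots,m\}$. This segment is empty exactly when (1) is infeasible, and otherwise its first member gives an optimal solution. Consecutive entries in Step 2 differ by at most $n$, so Step 3 finds that member. Since $m\le n^2$, both lists have $O(n)$ entries. Lemma 2 therefore gives the following bound.

**Theorem 2.** *If $G$ is bipartite, Algorithm 2 finds an optimal solution of (1), or correctly reports infeasibility, in $O(mn+n^2\log n)$ time.*

### 3.1. Comparison of running times

For the inverse assignment problem, Duin and Volgenant [3] gave algorithms with running times $O(mn^2)$ and $O(n^3\log n)$. They also proposed an $O(n^2\log n)$ method, against which a counterexample is given in [12]. The bound obtained in [12] is $O(mn\log n)$.

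Since $m\ge n/2$, the bound of Theorem 2 is never asymptotically worse than $O(mn\log n)$. On complete bipartite networks it is $O(n^3)$, which saves the logarithmic factor. We claim no advantage over combining Algorithm 1 with recent shortest path algorithms for negative lengths, such as [7].

## 4. Conclusions

Written in covering form, problem (1) has a solution of value at most $t_k$ exactly when one explicit vector is feasible. This observation, bisection and the ordinary matching algorithm give the $O(n^3\log n)$ bound, with no alternating cycles and no separate feasibility or monotonicity results. On bipartite networks, keeping the potentials from one threshold to the next gives $O(mn+n^2\log n)$. We have not removed the logarithmic factor for general networks.
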